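# The Price of Weight Imbalance: Minimal Message Dimension for Nonsmooth Resource Allocation with Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study how much $n$ agents must communicate to allocate a $q$-dimensional resource exactly over a weight-unbalanced digraph with Laplacian coupling. Existing algorithms add an $n$-dimensional left eigenvector estimator to every message. We prove that an overhead of this order is unavoidable, even for nonlinear algorithms on complete digraphs with arbitrarily small imbalance. A smooth, initialization-free algorithm with exponentially stable equilibria needs messages of dimension at least $n+q-1$, whereas $2q$ suffices on balanced digraphs. Bounds linear in $n$ persist when agents know their own weights and when smoothness is dropped. A linear bound also holds for the total communication of randomized algorithms with prescribed initialization. Conversely, we design initialization-free multi-proximal algorithms of dimension $\min\{nq,\,n+2q-1\}$. For a scalar resource, the minimal dimension is therefore exactly $n$.

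## 1 Introduction

This paper concerns the communication needed for nonsmooth resource allocation with directed graphs. In the standard architecture, agent $i$ broadcasts a vector $y_i\in\mathbb R^k$ and is driven by the signal $\sum_j a_{ij}(y_j-y_i)$. On an unbalanced digraph, this coupling weights the agents by the left eigenvector $h$ of the Laplacian, and the resulting bias must be removed.

Wei et al. [1] gave two smooth multi-proximal algorithms for this task. The first has $k=q$ but requires $h$. The second estimates $h$ and has $k=n+q$, so its messages grow with the network. Both need prescribed initial values.

The growth looks wasteful. The optimal allocation does not depend on the weights, and each agent uses only one entry of $h$. It is natural to hope for a better design, perhaps a nonlinear one that never computes $h$, whose dimension is independent of $n$. We show that no regular initialization-free design of this kind exists, and we determine the necessary dimension to within $q$.

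### Literature review

If agents know their out-degrees, push-sum [7] removes the bias with one extra scalar. Without that knowledge, the $n$-dimensional estimator is the standard tool [1]–[5]. The recent method of [6] handles time-varying digraphs without estimating $h$, but its messages still have dimension of order $n+q$. Initialization-free algorithms, which recover from corrupted states and changing data, were developed in [8], [9] for undirected and balanced graphs.

The closest lower bounds address other questions. The iteration bound of [5] concerns linear-span methods. It depends on the spectral gap and the skewness of $h$, and does not charge for the estimator. Hendrickx and Tsitsiklis [10] showed that anonymous deterministic agents cannot average without out-degree information, but labelled agents escape that obstruction. Kuhn and Oshman [11] proved that approximate counting in a directed network of unknown size takes $\Omega(\min\{n,\varepsilon^{-2}\}/B)$ rounds of $B$-bit messages. Here the size, the labels and the topology are all known, and messages are exact real numbers.

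Counting the dimension of equilibrium messages by splicing two equilibria goes back to Mount and Reiter [12] and Hurwicz [13]. For resource allocation, their theory gives about $q$ numbers per agent. The new step here is to absorb the mismatch of a splice into a small change of the weights, which raises the count to $n$ per agent. We also use the mixed-Hessian idea of Abelson [14] and a sampling estimate for leverage scores from [15].

### Contribution

**(i)** The minimal message dimension $k^*$ of regular initialization-free algorithms satisfies
$$n+q-1\le k^*\le\min\{nq,\;n+2q-1\}$$
(Theorem 1 and Corollary 1). The lower bound allows nonlinear, agent-dependent dynamics with any finite amount of memory. To our knowledge, it is the first bound showing that the size of the eigenvector estimator is necessary.

**(ii)** Growth linear in $n$ remains necessary if every agent knows its incoming weights (Theorem 2), or if regularity is weakened to continuity of the equilibrium messages (Theorem 3). With prescribed initialization, clocks and randomization, high accuracy still requires $\Omega(n)$ transmitted scalars per agent (Theorem 4).

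**(iii)** Two initialization-free multi-proximal algorithms attain the upper bound (Theorem 5). The first uses a linear, division-free eigenvector estimator that converges from every initial state.

All lower bounds concern Laplacian coupling. They do not apply to agents that process each neighbour's message separately.

### Organization

Section 2 collects preliminaries, and Section 3 defines the problem and the algorithm class. Section 4 proves the lower bounds. Section 5 presents the algorithms, Section 6 gives an example, and Section 7 concludes.

## 2 Mathematical Preliminaries

### 2.1 Graph Theory

A digraph on $n\ge2$ agents has adjacency matrix $A=[a_{ij}]$, where $a_{ij}\ge0$, $a_{ii}=0$, and $a_{ij}>0$ means that $i$ hears $j$. Its Laplacian is given by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$. Deleting row and column $j$ of $L$ gives $L_{(j)}$. A bar denotes the average over agents, as in $\bar d=\frac1n\sum_id_i$.

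**Lemma 1** ([16]). *For a strongly connected digraph, zero is a simple eigenvalue of $L$, with a positive left eigenvector $h$ satisfying $\sum_i h_i=1$. The other eigenvalues of $L$, and all eigenvalues of each $L_{(j)}$, have positive real parts.*

Let $A^u$ be the complete digraph with weights $1/n$. For $0<\delta<1$, put
$$\mathcal A_\delta=\{A:\ |na_{ij}-1|<\delta\ \text{ for all } i\ne j\}.$$

### 2.2 Proximal Operator

For a proper, lower semicontinuous, convex function $f$, the map $\operatorname{prox}_f$ is nonexpansive, $\partial f$ is monotone, and
$$x=\operatorname{prox}_f[\theta]\iff\theta-x\in\partial f(x).\tag{1}$$

### 2.3 Leverage Scores

Let $M$ be a matrix with columns $M_j$, and let $\Pi$ be the orthogonal projector onto its row space. The *leverage* of column $j$ is $\Pi_{jj}$.

**Lemma 2.** *We have $\sum_l\Pi_{lj}^2=\Pi_{jj}$ and $\sum_j\Pi_{jj}=\operatorname{rank}M$. If $\Pi_{jj}<1$, then*
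$$M_j=\sum_{l\ne j}t_lM_l,\qquad t_l=\frac{\Pi_{lj}}{1-\Pi_{jj}},\qquad\|t\|^2=\frac{\Pi_{jj}}{1-\Pi_{jj}}.$$

This follows directly from $\Pi=\Pi^T=\Pi^2$ and $M\Pi=M$.

## 3 Problem Description

As in [1], the agents solve
$$\min_{x\in\mathbb R^{nq}}\ \sum_{i=1}^n\sum_{j=0}^mf_i^j(x_i)\quad\text{s.t.}\quad\sum_{i=1}^nx_i=\sum_{i=1}^nd_i,\tag{2}$$
where $m\ge2$ and only agent $i$ knows $f_i^j$ and $d_i\in\mathbb R^q$.

**Assumption 1.** Each $f_i^0$ is $C^2$ and strongly convex with modulus $c>m-1$.

**Assumption 2.** For $j\ge1$, each $f_i^j$ is proper, lower semicontinuous, convex and proximable.

**Assumption 3.** The digraph is strongly connected.

**Assumption 4.** There are a feasible $x^*$ and a $v^*\in\mathbb R^q$ with
$$v^*\in\nabla f_i^0(x_i^*)+\sum_{j=1}^m\partial f_i^j(x_i^*)\quad\text{for all } i.\tag{3}$$

Any positive modulus can be made larger than $m-1$ by scaling all costs. A feasible point satisfying (3) is the unique solution of (2).

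An *algorithm of message dimension $k$* is a system
$$\dot\xi_i=G_i(\xi_i,d_i,r_i),\quad y_i=Y_i(\xi_i,d_i)\in\mathbb R^k,\quad x_i=X_i(\xi_i,d_i),\quad r_i=\sum_ja_{ij}(y_j-y_i).\tag{4}$$
The states $\xi_i$ have any finite dimension. The maps may depend on $i$, on $n$ and on the local costs, but not on $A$. We write $G(\xi;A,d)$ for the stacked vector field and $\mathcal M(A,d)$ for its set of equilibria.

All lower bounds use one instance of (2), namely $f_i^0(x)=\frac c2\|x\|^2$ and $f_i^j=0$ for $j\ge1$. Its solution is $x_i=\bar d$. The following definitions refer to this *test problem*.

**Definition 1.** Algorithm (4) is *exact on* a set $\mathcal A$ of adjacency matrices if, for all $A\in\mathcal A$ and all $d$, every equilibrium has $x_i=\bar d$ for all $i$.

An initialization-free algorithm, meaning one that finds the solution from every initial state, is exact, because it can be started at any equilibrium.

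**Definition 2.** Algorithm (4) is *regular at* $A^\circ$ if its maps are locally Lipschitz and the following holds. On some nonempty open set $\mathcal D$ there is a Lipschitz map $d\mapsto\xi(d)\in\mathcal M(A^\circ,d)$, and for some $K$,
$$\operatorname{dist}(\xi,\mathcal M(A,d))\le K\|G(\xi;A,d)\|\tag{5}$$
for all $(\xi,A,d)$ in a neighbourhood of $\{(\xi(d),A^\circ,d):d\in\mathcal D\}$.

**Remark 1.** By the implicit function theorem, a $C^1$ algorithm is regular if it has one equilibrium with nonsingular Jacobian. A locally Lipschitz algorithm is regular if it has an equilibrium that depends continuously on $(A,d)$ and is exponentially stable with locally uniform constants. Indeed, the distance to that equilibrium halves within a fixed time, during which the state moves by $O(\|G(\xi;A,d)\|)$ by Gronwall's inequality. So this distance is $O(\|G(\xi;A,d)\|)$, which gives both (5) and Lipschitz dependence on $d$. Definition 2 also allows continua of equilibria. ♦

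## 4 Lower Bounds on Communication

### 4.1 Algorithms with Unknown Weights

Suppose that (4) is exact on an open set of matrices with positive off-diagonal entries, and regular at a point $A^\circ$ of that set. Let $y_j(d)$ be the messages at $\xi(d)$.

The dimension of $U=\operatorname{span}\{y_j(d)-y_1(d)\}$ takes its maximal value $\rho$ on an open subset of $\mathcal D$. By Rademacher's theorem, we can fix $d$ in this subset at which all $y_j$ are differentiable. Let $P$ be the orthogonal projector onto $U^\perp$, and put
$$\nu=k-\rho,\qquad B_j=P\,Dy_j(d),\qquad \mathcal T=\Big\{t\in\mathbb R^n:\sum_jt_j=0,\ \sum_jt_jy_j(d)=0\Big\}.$$
Thus $B_j$ maps $\mathbb R^{nq}$ into the $\nu$-dimensional space $U^\perp$, and $\dim\mathcal T=n-1-\rho$.

**Lemma 3.** *For every $t\in\mathcal T$, $\sum_jt_jB_j=0$.*

**Proof.** The matrix with columns $(1,y_j(d'))$ has constant rank for $d'$ near $d$. Hence $t$ extends to a continuous vector $t(d')$ in its kernel. Since $\sum_jt_j(d')=0$, the vector $\sum_jt_j(d')y_j(d)$ lies in $U$. Therefore
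$$\sum_jt_j(d')\,P\big(y_j(d')-y_j(d)\big)=0.$$
Put $d'=d+\tau\eta$, divide by $\tau$, and let $\tau\to0$. ∎

The next lemma splices together $n$ equilibria, one for each agent.

**Lemma 4.** *Let $\eta^1,\dots,\eta^n\in\mathbb R^{nq}$ satisfy*
$$\sum_ja^\circ_{ij}B_j(\eta^j-\eta^i)=0\quad\text{for all } i.\tag{6}$$
*Then $\sum_l\eta^i_l=\sum_l\eta^l_l$ for all $i$.*

**Proof.** Give agent $i$ the state $\xi_i(d+\tau\eta^i)$ and the resource $d_i^\tau=d_i+\tau\eta_i^i$. This agent is at rest if it receives
$$r_i^\tau=\sum_ja_{ij}^\circ\big(y_j(d+\tau\eta^i)-y_i(d+\tau\eta^i)\big).$$
Agent $j$ actually sends $y_j(d+\tau\eta^j)$. With weights $A^\circ$, agent $i$ therefore receives $r_i^\tau+\tau u_i+o(\tau)$, where
$$u_i=\sum_ja_{ij}^\circ Dy_j(d)(\eta^j-\eta^i).$$
By (6), $u_i\in U$. So we can write $u_i=-\sum_{j\ne i}b_{ij}(y_j(d)-y_i(d))$.

With weights $A^\circ+\tau[b_{ij}]$, agent $i$ receives $r_i^\tau+o(\tau)$, and the vector field at the spliced state is $o(\tau)$. By (5), there is an equilibrium for these weights and the resources $d^\tau$ within distance $o(\tau)$. By exactness, all its outputs equal $\bar d+\frac\tau n\sum_l\eta_l^l$.

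The output of agent $i$ at the spliced state is $\bar d+\frac\tau n\sum_l\eta^i_l$. Since $X_i$ is locally Lipschitz, the two outputs differ by $o(\tau)$. ∎

**Theorem 1.** *Let (4) be exact on an open set of complete digraphs and regular at a point $A^\circ$ of that set.*

*(a) If $A^\circ=A^u$, then $k\ge n+q-1$.*

*(b) For every $A^\circ$, $k\ge2\sqrt{nq}-1$.*

**Proof.** Suppose $B_j\eta=0$ for all $j$. Apply Lemma 4 with $\eta^l=\eta$ for one index $l$ and $\eta^i=0$ for $i\ne l$. Its conclusion for any $i\neq l$ is $\eta_l=0$. Hence $\eta\mapsto(B_1\eta,\dots,B_n\eta)$ is injective. By Lemma 3, its image has dimension at most $(n-\dim\mathcal T)\nu$. Thus
$$nq\le(\rho+1)\nu.\tag{7}$$
Since $(\rho+1)+\nu=k+1$, this proves (b).

Now let $A^\circ=A^u$. We claim that
$$\nu\ge(n-\rho)q.\tag{8}$$
For $\rho=n-1$, this is (7). Otherwise $\mathcal T\ne\{0\}$. Take $\eta\in\ker\sum_jB_j$ and a nonzero $t\in\mathcal T$, and put $\eta^j=t_j\eta$. The left side of (6) is
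$$\frac1n\sum_jt_jB_j\eta-\frac{t_i}n\sum_jB_j\eta,$$
which vanishes by Lemma 3. Lemma 4 gives $t_i\sum_l\eta_l=\sum_lt_l\eta_l$ for all $i$. Summing over $i$ yields $\sum_lt_l\eta_l=0$, and then $t\neq0$ yields $\sum_l\eta_l=0$.

So $\eta$ is orthogonal to $(\mathcal T\oplus\mathbb R\mathbf 1)\otimes\mathbb R^q$, which has dimension $(n-\rho)q$. As $\ker\sum_jB_j$ has codimension at most $\nu$, (8) follows. Finally, $\rho\le n-1$ gives
$$k\ge\rho+(n-\rho)q\ge n-1+q.\qquad∎$$

**Remark 2.** Part (b) covers, for example, a directed ring with arbitrarily faint unknown cross-links. Inequality (8) suggests two designs. With $\rho=n-1$, the messages probe the weights. With $\rho=0$, they reach consensus and carry everyone's data. Section 5 gives an algorithm of each type. ♦

### 4.2 Algorithms with Known Incoming Weights

Lemma 4 changes the weights without the agents noticing. If agent $i$ knows its row of $A$, a second-order argument is needed.

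**Theorem 2.** *Let $G_i,Y_i,X_i$ be $C^2$ maps that may also depend on $(a_{i1},\dots,a_{in})$. Suppose the algorithm is exact on some $\mathcal A_\delta$ and has, for $A^u$ and some $d^\circ$, an equilibrium with $\partial G/\partial\xi$ nonsingular. Then $k\ge(n-1)/4$.*

**Proof.** We vary only the first coordinate of each $d_i$ and observe only the first coordinate of $x_1$, so both are treated as scalars. Put $b_{ij}=a_{ij}-1/n$ for $j\neq i$, and $g_i=r_i+y_i$. Let $\hat G_i(\xi_i,d_i,b_i,g_i)$ be $G_i$ evaluated at $r_i=g_i-Y_i$. The equilibrium equations become
$$\hat G_i=0,\qquad g_i=\bar y+\sum_{j\ne i}b_{ij}(y_j-y_i).\tag{9}$$
Their Jacobian in $(\xi,g)$ is nonsingular. Near $(d^\circ,0)$, their solutions form the graph of a $C^2$ function of $(d,b)$, on which $x_1=\bar d$.

Introduce the Lagrangian
$$\mathcal L=X_1+\sum_i\psi_i^T\hat G_i+\sum_i\beta_i^T\Big(\bar y+\sum_{j\ne i}b_{ij}(y_j-y_i)-g_i\Big).$$
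Choose the constant multipliers $\psi_i,\beta_i$ so that $\mathcal L$ is stationary in $(\xi,g)$ at the given equilibrium. On the graph, $\mathcal L$ equals the linear function $\bar d$. Differentiating once and twice shows that, at this equilibrium, $\partial\mathcal L/\partial d_j=1/n$ and the Hessian of $\mathcal L$ vanishes on every pair of tangent vectors of the graph. Moreover,
$$\mathcal L=\sum_i\mathcal L_i+\sum_{i\ne j}b_{ij}\beta_i^T(y_j-y_i),\qquad \mathcal L_i=\mathbb 1_{i=1}X_1+\psi_i^T\hat G_i+\bar\beta^Ty_i-\beta_i^Tg_i,\tag{10}$$
where $\mathcal L_i$ depends only on the variables $(\xi_i,g_i,d_i,b_i)$ of agent $i$.

At $b=0$ the agents are coupled only through $\bar y$. So $\partial G/\partial\xi$ is the block diagonal matrix of the $\partial\hat G_i/\partial\xi_i$ plus a matrix of rank at most $k$. Hence at most $k$ of these blocks are singular. Let $I$ consist of agent 1, the agents with singular blocks, and at most $k$ agents whose $\beta_i$ span all the $\beta_j$. Let $J$ be the complement of $I$. Then $|I|\le2k+1$.

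We construct two families of tangent vectors.

**i)** Let $\Delta b=0$, and let $\Delta d=\eta$ be supported on $J$. Then $\Delta g_i=\Delta\bar y$ for all $i$, and
$$\frac{\partial\hat G_i}{\partial\xi_i}\Delta\xi_i+\frac{\partial\hat G_i}{\partial g_i}\Delta\bar y=0,\qquad i\in I.$$
These equations are independent, since they come from rows of $\partial G/\partial\xi$. They therefore confine $((\Delta\xi_i)_{i\in I},\Delta\bar y)$ to a space of dimension $k$.

Restrict $\eta$ to the subspace, of dimension at least $|J|-k$, on which this vector vanishes. Then only variables of agents in $J$ move. For $j\in J$, stationarity gives $\Delta\mathcal L_j=\eta_j/n$. Since $\Delta\hat G_j=0$ and $\Delta g_j=0$, we obtain
$$\eta_j/n=\bar\beta^T\Delta y_j.\tag{11}$$

**ii)** Let $\Delta'd=0$, and let $\Delta'b$ be supported on $I\times J$ and satisfy $\Delta'\bar y=0$. Such $\Delta'b$ form a subspace of $\mathbb R^{I\times J}$ of codimension at most $k$. For $j\in J$, (9) gives $\Delta'g_j=0$, and then $\Delta'\xi_j=0$ because block $j$ is nonsingular. So only variables of agents in $I$ move.

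Evaluate the Hessian on one vector from each family. No $\mathcal L_i$ contributes, and (10) gives
$$\sum_{i\in I,\,j\in J}\Delta'b_{ij}\,\beta_i^T\Delta y_j=0.$$
Hence the matrix $(\beta_i^T\Delta y_j)_{i\in I,j\in J}$ lies in a fixed space of dimension at most $k$. By (11), this matrix determines $\eta$, because $\bar\beta$ is a combination of the $\beta_i$ with $i\in I$. Thus $|J|-k\le k$, and $n\le4k+1$. ∎

### 4.3 Algorithms without Smoothness

**Theorem 3.** *Let (4), with arbitrary maps, be exact on $\mathcal A_\delta$. Suppose that, for $A^u$ and $d$ in a nonempty open set, equilibria can be chosen whose messages $y_j(d)$ are continuous in $d$. Then $k+1\ge\delta^2n/10$.*

**Proof.** Vary only the first coordinate of each $d_i$, so that $d$ ranges over an open set $\mathcal D\subset\mathbb R^n$. Put $\hat y_j=(1,y_j)$. Shrink $\mathcal D$ so that every subfamily of the $\hat y_j$ has constant rank. For $j\in S$, let $\ell_j(S)$ be the leverage of $\hat y_j$ among $(\hat y_l)_{l\in S}$. It is continuous in $d$.

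Fix a point of $\mathcal D$, and choose $S\subset\{1,\dots,n\}$ uniformly at random. By Lemma 2,
$$\mathbb E\sum_{j=1}^n\ell_j(S\cup\{j\})=2\,\mathbb E\sum_{j\in S}\ell_j(S)\le2(k+1).$$
The same holds for $S^c$. Fix an $S$ for which the two sums total at most $4(k+1)$. Call $j$ *light* if $\ell_j(S\cup\{j\})$ and $\ell_j(S^c\cup\{j\})$ are both below $\delta^2/2$, and *heavy* otherwise. At most $8(k+1)/\delta^2$ agents are heavy. Shrink $\mathcal D$ so that the inequalities for light agents hold throughout it.

We show that the continuous map
$$\Psi(d)=\Big(\sum_{j\in S}y_j(d),\ \sum_{j\notin S}y_j(d),\ \bar d,\ (d_j)_{j\text{ heavy}}\Big)$$
is injective. Let $\Psi(d)=\Psi(d')$. The two equilibria then have the same mean message $\bar y$ and the same output $\bar d$.

For a set $R$, let the agents in $R$ take their states and resources from $d'$, and let the others take theirs from $d$. Suppose there are weights $h_j$ with $|nh_j-1|<\delta$ such that these spliced messages satisfy $\sum_jh_j\hat y_j=(1,\bar y)$. With $a_{ij}=h_j$, agent $i$ receives $\bar y-y_i$, as it did originally. The splice is therefore an equilibrium, and exactness gives
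$$\sum_{j\in R}(d_j'-d_j)=0.\tag{12}$$

For $R=S$, the weights $h_j=1/n$ work. Now move one light agent $j$ to the other side, keeping its weight $1/n$. By Lemma 2, its old vector is a combination of the remaining vectors on the side it leaves, with coefficients $|t_l|<\delta$. Its new vector is a combination of those on the side it joins, with coefficients $|t_l'|<\delta$. The weights $(1+t_l)/n$ and $(1-t_l')/n$ on the respective sides preserve $\sum_lh_l\hat y_l$.

So (12) holds both before and after the move, and $d_j=d_j'$. Hence $\Psi$ is injective. Invariance of domain gives
$$n\le2k+1+8(k+1)/\delta^2\le10(k+1)/\delta^2.\qquad∎$$

**Remark 3.** The continuity hypothesis holds whenever the maps are continuous and each $d$ has a unique equilibrium. By Baire's theorem, the equilibrium is then bounded on some open set, and a bounded map with closed graph is continuous. No convergence rate is involved. ♦

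### 4.4 Algorithms with Prescribed Initialization

Algorithms that need initialization, or that never come to rest, escape the preceding theorems. They can spread a long message over time, so we count their total communication.

A *protocol of length $T$* has $T$ steps. At step $t$, agent $i$ broadcasts one real number $y_i(t)$ and receives $r_i(t)=\sum_ja_{ij}(y_j(t)-y_i(t))$. Its messages and its final output are arbitrary Borel functions of $d_i$, its past receptions and, in the randomized case, a shared seed. Running $R$ rounds with $k$-dimensional messages gives $T=kR$. This covers the methods of [2]–[6] and sampled versions of the second algorithm of [1].

**Theorem 4.** *Consider the test problem with $q=1$ and $d\in\{0,1\}^n$.*

*(a) Every deterministic protocol of length $T$ has $|x_1-\bar d|\ge(n-1-T)/(2n)$ for some complete digraph and some $d$.*

*(b) Suppose a randomized protocol achieves $|x_1-\bar d|\le\varepsilon$ with probability at least $0.9$ for every $A\in\mathcal A_\delta$ and every $d$. Then*
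$$T+1\ge c_0\,\delta^4\min\{n,1/\varepsilon\},$$
*where $c_0>0$ is an absolute constant.*

**Proof.** We use weights $a_{ij}=h_j$. Define the transcript $\theta$ by $\theta_0=\sum_jh_j$ and $\theta_t=\sum_jh_jy_j(t)$. Since $r_i(t)=\theta_t-\theta_0y_i(t)$, the behaviour of agent $i$ is determined by $d_i$, the seed and the transcript. We always take $d_1=0$.

**(a)** After step $t$, each agent $j$ has two possible columns $(1,y_j(1),\dots,y_j(t))$, one for each value of $d_j$. We maintain a set of *committed* agents, with fixed resources and positive weights that reproduce the transcript. We also require both columns of every other agent to lie in the span of the committed columns. Initially only agent 1 is committed, with weight 1.

If the span condition survives a new step, define $\theta_t$ by the current weights. Otherwise, commit one agent to a column that violates it. The earlier entries of this column lie in the old span. We can therefore give it a small positive weight and adjust the other weights, keeping them positive and keeping $\theta_0,\dots,\theta_{t-1}$ unchanged. Define $\theta_t$ by the new weights. The committed columns now span the last unit vector, so the span condition is restored.

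At least $n-1-T$ agents are never committed. By the span condition, they can all be inserted with small positive weights without changing the transcript. Their resources can be all 0 or all 1. The output is the same in both cases, while the averages differ by at least $(n-1-T)/n$.

**(b)** Let $N=\lceil C_0(T+1)/\delta^4\rceil$, where $C_0\ge 1$ is an absolute constant chosen below. It suffices to show that $N\ge n$ or $N\ge1/(8\varepsilon)$. Assume $N\le n-1$.

*A random instance.* Form $N$ disjoint groups of $g=\lfloor(n-1)/N\rfloor\ge n/(4N)$ agents, none containing agent 1. The agents of group $j$ share a resource $e_j$ and a weight $w_j/n$. The $e_j$ are fair bits, and $w_j=1+\delta z_j$, where $z_j$ has density proportional to $(1-z^2)^4$ on $(-1,1)$. All these variables are independent. The remaining agents have resource 0 and weight $1/n$.

Given the seed and $e$, the transcript equals $\theta$ if and only if
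$$\theta=\phi(\theta)+M(\theta)w.\tag{13}$$
Here $M(\theta)$ is a $(T+1)\times N$ matrix, and $\phi$ is the contribution of the remaining agents. Row $t$ of $\phi$ and $M$ depends only on $\theta_0,\dots,\theta_{t-1}$. The bit $e_j$ affects only column $j$ of $M$. Equation (13) defines a transcript for every $w\in\mathbb R^N$.

*A group with small leverage.* Let $\Pi$ be the projector of Lemma 2 for $M(\theta)$, and put
$$\omega_l=(1-z_l)^{-2}+(1+z_l)^{-2}\ge2,\qquad\Lambda_j=\sum_l\Pi_{lj}^2\omega_l.$$
Then
$$\sum_j\Lambda_j=\sum_l\Pi_{ll}\omega_l\le\Big((T+1)\sum_l\omega_l^2\Big)^{1/2}.$$
Since $\mathbb E\omega_1^2$ is a finite absolute constant, some $j$ has $\mathbb E\Lambda_j\le\delta^2(\mathbb E\omega_1^2/C_0)^{1/2}$. Fix this $j$. By Markov's inequality, for large $C_0$ the event $\mathcal H=\{\Lambda_j\le\delta^2/320\}$ has probability at least $0.9$.

*Silencing that group.* Condition on the seed and $e$. Let $p$ be the density of $w'=(w_l)_{l\ne j}$. Let $W_s(\theta)$ be the set of $w'$ satisfying (13) with $w_j=s$. It is empty or affine. Slicing by one row of (13) at a time, Fubini's theorem gives, for Borel $F\ge0$,
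$$\int F\,dw'=\int\Big(\int_{W_s(\theta)}F\Big)\lambda(d\theta).\tag{14}$$

The inner integral uses Lebesgue measure on $W_s(\theta)$. The outer integral is iterated as follows. Delete column $j$ of $M(\theta)$, and let $\varrho_t$ be the distance from row $t$ to the span of the earlier rows. If $\varrho_t>0$, integrate against $d\theta_t/\varrho_t$. If $\varrho_t=0$, sum over $\theta_t$, in which case at most one term is nonzero.

Thus $\lambda$ does not depend on $s$. The law $Q_s$ of the transcript when $w_j=s$ has density $\varphi_s(\theta)=\int_{W_s(\theta)}p$ with respect to $\lambda$.

Now condition also on $w_j=s\in(0,2)$. On $\mathcal H$ we have $\Pi_{jj}\le\Lambda_j/2\le1/2$. The vector $t=t(\theta)$ of Lemma 2 then satisfies
$$W_0(\theta)=W_s(\theta)+st,\qquad W_{2s}(\theta)=W_s(\theta)-st.$$
Put $u_l=st_l/\delta$. On $\mathcal H$, $\sum_{l\ne j}u_l^2\omega_l\le16\Lambda_j/\delta^2\le1/20$. Therefore
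$$\frac{p(w'+st)\,p(w'-st)}{p(w')^2}=\prod_{l\ne j}\Big(1-\frac{u_l^2}{(1-z_l)^2}\Big)^4\Big(1-\frac{u_l^2}{(1+z_l)^2}\Big)^4\ge\frac45.$$
Apply the Cauchy–Schwarz inequality to the inner and then the outer integral in (14). For every Borel set $E$ of transcripts,
$$\Pr(\theta\in E,\ \mathcal H\mid\text{seed},e,w_j=s)\le\sqrt{\tfrac54}\int_E\sqrt{\varphi_0\varphi_{2s}}\,d\lambda\le\sqrt{\tfrac54Q_0(E)}.\tag{15}$$

*Conclusion.* Let $E$ be the set of transcripts with $|x_1-\bar d|<g/(2n)$. Flipping $e_j$ changes $\bar d$ by $g/n$, so it replaces $E$ by a disjoint set. It leaves $Q_0$ unchanged. Hence $Q_0(E)$ has mean at most $1/2$. By (15) and Jensen's inequality,
$$\Pr\big(|x_1-\bar d|<g/(2n)\big)\le0.1+\sqrt{5/8}<0.9.$$
It follows that $\varepsilon\ge g/(2n)\ge1/(8N)$. ∎

**Remark 4.** The bound in (a) is attained by letting $T\le n-1$ agents speak one at a time. In particular, for fixed $\delta$ and $\varepsilon\le1/n$, the optimal length in (b) is $\Theta(n)$. On the balanced digraphs in $\mathcal A_\delta$, ordinary consensus needs only $O(\log(1/\varepsilon))$ steps. ♦

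## 5 Distributed Algorithms with Multi-Proximal Operator

Both algorithms use the multi-proximal splitting of [1]. With $0<\gamma<1/(m-1)$, agent $i$ runs
$$\begin{aligned}\dot x_i&=\hat x_i-x_i,\qquad\hat x_i=\operatorname{prox}_{f_i^m}\Big[x_i-\nabla f_i^0(x_i)+v_i+\gamma\sum_{j<m}z_i^j\Big],\\ \dot z_i^j&=\operatorname{prox}_{f_i^j}[x_i-\gamma z_i^j]-x_i,\qquad j=1,\dots,m-1.\end{aligned}\tag{16}$$
They differ in how the multipliers $v_i$ are computed from the mismatches $e_i=d_i-\hat x_i$. Below, $\alpha>0$ is a gain, Kronecker products with $I_q$ are suppressed, and all initial values are arbitrary.

### 5.1 Algorithm Design with an Initialization-Free Estimator

Set $v_n=w_n$, $s_n=1$ and $p_j^j=0$. The first algorithm is
$$\begin{aligned}\dot w_i&=s_ie_i-\alpha(Lw)_i,\\ \dot v_i&=-\alpha(Lv)_i&&(i<n),\\ \dot p_i^j&=-(Lp^j)_i+\mathbb 1_{i=n}&&(j<n,\ i\ne j),\\ s_j&=-(Lp^j)_j&&(j<n).\end{aligned}\tag{17}$$
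The $p_i^j$ are scalars. The message $(w_i,v_i,p_i^1,\dots,p_i^{n-1})$ has dimension $n+2q-1$, and $s_j$ is a component of the signal received by agent $j$.

**Lemma 5.** *From every initial state, $s_j(t)\to h_n/h_j$ exponentially.*

**Proof.** The system matrix of $p^j$ is $-L_{(j)}$, so $p^j$ converges exponentially by Lemma 1. At the limit, $0=h^TLp^j=h_n-h_js_j$. ∎

This identity is the excursion formula for stationary measures of Markov chains [17]. On balanced digraphs one can set $s_i=1$ and omit $p$, which leaves dimension $2q$.

### 5.2 Algorithm Design without an Estimator

For $j<n$, set $u_j^j=e_j/\alpha$. The second algorithm is
$$\begin{aligned}\dot u_i^j&=-\alpha(Lu^j)_i&&(j<n,\ i\ne j),\\ \dot v_i&=-\alpha(Lv)_i&&(i<n),\\ \dot v_n&=e_n+\alpha\sum_{j<n}u_n^j.\end{aligned}\tag{18}$$
The message $(v_i,u_i^1,\dots,u_i^{n-1})$ has dimension $nq$.

### 5.3 Convergence Analysis

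With $s$ replaced by its limit, both (17) and (18) take the form
$$\dot\zeta=\alpha\Gamma\zeta+Be,\qquad v=C\zeta,\tag{19}$$
where $\Gamma,B,C$ do not depend on $\alpha$. The matrix $\Gamma$ is block triangular. By Lemma 1, it has a simple zero eigenvalue, and its other eigenvalues have negative real parts. Its right and left null vectors $\omega,\pi$ satisfy
$$\pi^T\omega=1,\qquad C\omega=\mathbf 1,\qquad\pi^TB=\kappa\mathbf 1^T,\quad\kappa>0.\tag{20}$$

For (17), $\zeta=(w,v_1,\dots,v_{n-1})$, $\omega=\mathbf 1$, $\pi^T\zeta=h^Tw$ and $\kappa=h_n$. For (18), $\omega$ has $u=0$ and $v=\mathbf 1$, while $\kappa=1$ and
$$\pi^T\zeta=v_n+\sum_{j<n}\big(L_{(j)}^{-1}(u^j_i)_{i\ne j}\big)_n.$$
Here the outer subscript denotes the entry of agent $n$, and (20) follows from $L_{(j)}\mathbf 1=(a_{ij})_{i\ne j}$.

**Lemma 6.** *Under Assumptions 1–4, both algorithms have an equilibrium, and every equilibrium has $x=x^*$.*

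**Proof.** At an equilibrium, $s$ equals its limit and $\hat x=x$. Multiplying (19) by $\pi^T$ shows that $x$ is feasible. The equations $(Lv)_i=0$ for $i<n$ force $v_i=v_n$, because $L_{(n)}$ is nonsingular. By (1), the equilibrium equations of (16) are
$$-\gamma z_i^j\in\partial f_i^j(x_i),\qquad v_i-\nabla f_i^0(x_i)+\gamma\sum_{j<m}z_i^j\in\partial f_i^m(x_i).\tag{21}$$
Adding them gives (3).

Conversely, (3) provides $z$ satisfying (21). By (20), $B(d-x^*)$ lies in the range of $\Gamma$, so (19) has an equilibrium. Adding a multiple of $\omega$ makes its common multiplier equal to $v^*$. ∎

**Theorem 5.** *Under Assumptions 1–4, there is a threshold $\alpha_0$, depending only on $c,m,\gamma$ and continuously on $A$, such that the following holds for $\alpha>\alpha_0$. Every solution of (16) with (17) or (18) converges to an equilibrium, and $x(t)\to x^*$. Both algorithms are locally Lipschitz and regular at $A$.*

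**Proof.** Let a tilde denote the deviation from a fixed equilibrium. Write $F^0=\sum_if_i^0$ and $\tilde g=\nabla F^0(x)-\nabla F^0(x^*)$. Note that $\tilde e=-(\tilde x+\dot x)$.

**i)** Following [1], define
$$V_1=\frac{1-\gamma(m-1)}2\|\tilde x\|^2+\frac\gamma2\sum_{j<m}\|\tilde z^j-\tilde x\|^2+F^0(x)-F^0(x^*)-\tilde x^T\nabla F^0(x^*).$$
Its derivative is
$$\dot V_1=\Big(\tilde x+\tilde g-\gamma\sum_j\tilde z^j\Big)^T\dot x+\gamma\sum_j(\tilde z^j-\tilde x)^T\dot z^j.$$
By (1), (21) and monotonicity,
$$\Big(\tilde v-\tilde g-\dot x+\gamma\sum_j\tilde z^j\Big)^T(\tilde x+\dot x)\ge0,\qquad(-\gamma\tilde z^j-\dot z^j)^T(\tilde x+\dot z^j)\ge0.$$
Adding all these nonnegative quantities to $\dot V_1$ gives
$$\dot V_1\le-\tilde v^T\tilde e-\|\dot x\|^2-c\|\tilde x\|^2-\sum_j\|\dot z^j\|^2-(1+\gamma)\sum_j\tilde x^T\dot z^j\le-\tilde v^T\tilde e-\mu W,$$
where
$$W=\|\tilde x\|^2+\|\dot x\|^2+\sum_j\|\dot z^j\|^2,\qquad\mu=\min\{c-m+1,\,(1-\gamma)/2\}.$$

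**ii)** Consider (19). Write $\tilde\zeta=\omega\sigma+\chi$, with $\sigma=\pi^T\tilde\zeta$ and $\chi\in\ker\pi^T$. Put $B_\perp=(I-\omega\pi^T)B$. By (20),
$$\dot\sigma=\kappa\mathbf 1^T\tilde e,\qquad\dot\chi=\alpha\Gamma\chi+B_\perp\tilde e,\qquad\tilde v=\mathbf 1\sigma+C\chi.$$
On $\ker\pi^T$, the matrix $\Gamma$ is Hurwitz. Let $\Theta$ be the positive definite operator on this space with $2\chi^T\Theta\Gamma\chi=-\|\chi\|^2$. The function
$$V=V_1+\frac{\|\sigma\|^2}{2\kappa}+\chi^T\Theta\chi$$
is positive definite and radially unbounded in $(\tilde x,\tilde z,\tilde\zeta)$.

Let $b(A)$ be the norm of the bilinear form $2\chi^T\Theta B_\perp\tilde e-\tilde e^TC\chi$. It is continuous in $A$. The terms containing $\sigma$ cancel in $\dot V$, and $\|\tilde e\|^2\le2W$. For $\alpha>\alpha_0:=2b(A)^2/\mu$, we obtain
$$\dot V\le-\mu W-\alpha\|\chi\|^2+b(A)\sqrt{2W}\|\chi\|\le-\frac\mu2W-\frac\alpha2\|\chi\|^2.$$

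**iii)** In (17), the estimation error adds to $\dot\zeta$ a term of norm at most $\epsilon(t)(\|d-x^*\|+\sqrt{2W})$. By Lemma 5, $\epsilon(t)$ decays exponentially. In (18), $\epsilon=0$. Since $\|\partial V/\partial\zeta\|=O(\sqrt V)$, Young's inequality gives a constant $K_1$ with
$$\dot V\le-\frac\mu4W-\frac\alpha2\|\chi\|^2+K_1\epsilon(t)(1+V).\tag{22}$$

Thus $(1+V)\exp(-K_1\int_0^t\epsilon)$ is nonincreasing. The solution is therefore bounded and defined for all time, and $V(t)$ converges. By (22), $W$ and $\|\chi\|^2$ are integrable. They are also uniformly continuous, because the vector field is locally Lipschitz and the solution is bounded. By Barbalat's lemma, they tend to zero.

At any limit point, $\dot x=0$, $\dot z=0$, $\tilde e=0$ and $\Gamma\tilde\zeta=0$, so that point is an equilibrium. Centre $V$ at this equilibrium. Then $V(t)$ converges and tends to zero along a subsequence. Hence the whole solution converges, and Lemma 6 gives $x(t)\to x^*$.

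**iv)** For the test problem, the vector field is polynomial and the equilibrium is unique, with $z=0$ and $v_i=c\bar d$. The Jacobian is block triangular. The estimator block, if present, is Hurwitz. The other block is the matrix of an affine system whose solutions all converge to one point, so it is Hurwitz too. Regularity follows from Remark 1. ∎

**Corollary 1.** *Fix $m$ and $c$. Let $\mathcal K$ be a compact set of strongly connected digraphs containing some $\mathcal A_\delta$. Let $k^*$ be the least message dimension of an algorithm (4) that is regular at $A^u$ and solves (2), under Assumptions 1–4, from every initial state and for every $A\in\mathcal K$. Then*
$$n+q-1\le k^*\le\min\{nq,\;n+2q-1\}.$$
*In particular, $k^*=n$ for $q=1$. On the balanced members of $\mathcal K$, dimension $2q$ suffices.*

**Proof.** Such an algorithm is exact on $\mathcal A_\delta$, so Theorem 1(a) gives the lower bound. For the upper bounds, apply Theorem 5 with $\alpha>\max_{\mathcal K}\alpha_0$. ∎

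## 6 Example

The four-agent digraph used in [1] has $a_{14}=a_{21}=a_{23}=a_{32}=a_{43}=1$ and $h=(1,1,2,1)/5$. The equilibrium of the estimator in (17) can be computed by hand:
$$p^1=(0,0,0,1),\qquad p^2=(1,0,0,1),\qquad p^3=(1,\tfrac12,0,1).$$
It gives $s=(1,1,\frac12,1)$, in agreement with Lemma 5. For the fused LASSO problem of [1], where $q=2$, algorithm (17) uses seven numbers per message. The second algorithm of [1] uses six but needs prescribed initial values. By Corollary 1, a regular initialization-free algorithm that also handles the digraphs near $A^u$ needs at least five.

## 7 Conclusion

Under Laplacian coupling, unknown weight imbalance costs about $n$ extra numbers per message for regular initialization-free algorithms, however small the imbalance is. The left eigenvector estimator therefore has essentially optimal size, and it can be made initialization-free.

Three questions remain open. For $q\ge2$, the bounds of Corollary 1 differ by at most $q$. Near a general digraph, we have proved only the bound $2\sqrt{nq}-1$. Finally, we do not know the optimal dependence on $\varepsilon$ in Theorem 4(b).

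## References

[1] Y. Wei, C. Shang, H. Fang, X. Zeng, L. Dou, P. Pardalos. Solving a class of nonsmooth resource allocation problems with directed graphs though distributed smooth multi-proximal algorithms. arXiv:2003.07318.

[2] V. S. Mai, E. H. Abed. Distributed optimization over directed graphs with row stochasticity and constraint regularity. arXiv:1806.07081.

[3] C. Xi, V. S. Mai, R. Xin, E. H. Abed, U. A. Khan. Linear convergence in optimization over directed graphs with row-stochastic matrices. arXiv:1611.06160.

[4] R. Xin, C. Xi, U. A. Khan. FROST: Fast row-stochastic optimization with uncoordinated step-sizes. arXiv:1803.09169.

[5] L. Liang, X. Chen, G. Luo, K. Yuan. Achieving linear speedup and near-optimal complexity for decentralized optimization over row-stochastic networks. ICML, 2025. arXiv:2506.04600.

[6] L. Liang, Y. Song, K. Yuan. Decentralized optimization over time-varying row-stochastic digraphs. arXiv:2512.24483.

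[7] D. Kempe, A. Dobra, J. Gehrke. Gossip-based computation of aggregate information. FOCS, 2003.

[8] P. Yi, Y. Hong, F. Liu. Initialization-free distributed algorithms for optimal resource allocation with feasibility constraints and its application to economic dispatch of power systems. arXiv:1510.08579.

[9] I. L. Donato Ridgley, R. A. Freeman, K. M. Lynch. Self-healing first-order distributed optimization. arXiv:2104.01959.

[10] J. M. Hendrickx, J. N. Tsitsiklis. Fundamental limitations for anonymous distributed systems with broadcast communications. Allerton Conference, 2015.

[11] F. Kuhn, R. Oshman. The complexity of data aggregation in directed networks. DISC, 2011.

[12] K. Mount, S. Reiter. The informational size of message spaces. *Journal of Economic Theory* 8, 1974.

[13] L. Hurwicz. On the dimensional requirements of informationally decentralized Pareto-satisfactory processes. In *Studies in Resource Allocation Processes*, Cambridge University Press, 1977.

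[14] H. Abelson. Lower bounds on information transfer in distributed computations. *Journal of the ACM* 27, 1980.

[15] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. ITCS, 2015.

[16] A. Berman, R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

[17] J. R. Norris. *Markov Chains*. Cambridge University Press, 1997.
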